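# Turn-pike sets of star-shaped mappings: weaker hypotheses and sharp estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov and Yagubov studied continuous quasihomogeneous mappings whose values lie in a compact family of star-shaped sets. They proved that three sets coincide: the least turn-pike set $M$, the set $H$ of Poisson stable points, and the set $W$ on which no continuous Lyapunov functional decreases strictly. For quasihomogeneous mappings with closed graph and star-shaped values, we show that either continuity or compactness alone gives $W=H$ and makes $H$ the least *uniform* turn-pike set. Compactness alone, or a weaker radial condition, also gives $M=H$. Continuity alone does not: $H\setminus M$ can have positive area. For values in a compact family in dimension $n\ge2$, we bound the number of steps at which a trajectory is at least $\varepsilon$ short of Poisson stability. If the gauges are uniformly of class $C^\beta$, $0<\beta\le2$, the worst case has exact order $\varepsilon^{-1-(n-1)/\beta}$. The exponent $(n+1)/2$ cannot be lowered even when all values are balls.

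*Key words:* Gauge, Star-Shaped Sets, Quasihomogeneous Mappings, Turn-pike Sets, Poisson Stability, Lyapunov Functionals.

## 1. Introduction

The long-run behavior of a set-valued dynamic system can be described through the limit points of its trajectories, through the points to which it can return, or through its Lyapunov functionals. These descriptions generally give different sets. The theory of star-shaped sets developed by Rubinov and Yagubov [1] ends with a theorem giving conditions under which they agree, without any convexity. The mapping has to be quasihomogeneous and Hausdorff continuous, and its values have to lie in a compact subset of the space of star-shaped sets. The last condition means that their gauges are bounded and equicontinuous on the unit sphere. It excludes, for example, every mapping which is homogeneous of positive degree.

Systems of this kind were introduced in [2] and studied further in [3, 4]. Uniform convergence of their trajectories was investigated by Zaslavski [5]. The description through Lyapunov functionals is Auslander's generalized recurrence [6], treated for closed relations by Akin [7]; see [8] for a recent survey. In that general theory, the set singled out by Lyapunov functionals may be much larger than the set of recurrent points. For the coincidence of the three sets, the closest result known to us remains that of [1], which contains no estimate.

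The first part of this paper determines what each of the two hypotheses, continuity and compactness, contributes. The key observation is that the closure of an orbit, once it is semi-invariant, is automatically star-shaped. Theorem 1 follows from this, and three examples mark its limits.

The second part is quantitative. Under the compactness hypothesis of [1], Theorem 2 bounds the number of steps at which a trajectory is far from being Poisson stable. The bound depends only on the dimension and the regularity of the gauges. Theorem 3 shows that it is sharp.

## 2. Star-shaped sets and dynamic systems

Let $B$ and $S$ be the closed unit ball and the unit sphere of the euclidean space $E_n$. The gauge of a set $U$ is $|x|_U=\inf\{\lambda>0\mid x\in\lambda U\}$. A closed set $U$ is *star-shaped* if $0\in\operatorname{int}U$ and no ray from the origin meets its boundary twice. In this case the gauge is continuous and $U=\{x\mid |x|_U\le1\}$ [1, Theorem 1]. It follows that a nonempty compact set $U$ is star-shaped if and only if
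$$\lambda U\subset\operatorname{int}U\qquad\forall\lambda\in[0,1).\tag{1}$$

Fix a compact star-shaped set $X$.

**Definition.** A mapping $a$ from $X$ to the subsets of $X$ is *admissible* if:

- its graph is closed;
- it is *quasihomogeneous*, i.e., $a(\lambda x)\supset\lambda a(x)$ for $\lambda\in[0,1]$;
- its values are star-shaped, except that $a(0)=\{0\}$ is also allowed.

A *trajectory* is a sequence $x_0,x_1,\dots$ with $x_{t+1}\in a(x_t)$. A set $\xi\subset X$ is *semi-invariant* if $a(\xi)\subset\xi$. Put
$$O(x)=\bigcup_{t\ge1}a^t(x),\qquad P(x)=\operatorname{cl}O(x),\qquad H=\{x\mid x\in P(x)\}.$$
The points of $H$ are called *Poisson stable*.

Let $M$ be the closure of the set of all limit points of trajectories. It is the least closed *turn-pike set*, i.e., the least closed set whose distance from $x_t$ tends to zero along every trajectory. In [1], $M$ is defined as the intersection of the star-shaped turn-pike sets. The two definitions agree. Indeed, quasihomogeneity gives $\lambda M\subset M$ for $\lambda\in[0,1]$, and the radial function of $M$, being upper semicontinuous, is an infimum of positive continuous functions.

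A closed set $F$ is a *uniform turn-pike set* if, for each $\rho>0$, the number of indices $t$ with $\operatorname{dist}(x_t,F)\ge\rho$ is bounded by a constant independent of the trajectory. Every such set contains $M$.

A continuous functional $h\ge0$ on $X$ is *in equilibrium* (is a Lyapunov functional) if
$$\Delta_h(x)=h(x)-\max_{y\in a(x)}h(y)\ge0\qquad\forall x\in X.$$
Put $W_h=\{x\mid\Delta_h(x)=0\}$ and $W=\bigcap_hW_h$, the intersection being over all such $h$.

Theorem 4 of [1] states that $W=M=H$ if $a$ is quasihomogeneous and Hausdorff continuous and its values lie in a compact family of star-shaped subsets of $X$. We shall need only *one* of the following conditions.

**(LS)** The mapping $a$ is lower semicontinuous: $\{x\mid a(x)\cap V\ne\emptyset\}$ is open in $X$ for each open $V$.

**(RC)** $\lambda\operatorname{cl}a(A)\subset a(A)$ for every $A\subset X$ and $\lambda\in[0,1)$.

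For an admissible mapping, (LS) is equivalent to Hausdorff continuity. Condition (RC) is a one-sided substitute for compactness, akin to the equi-semicontinuity of [9].

**Proposition 1.** *An admissible mapping satisfies (RC) in each of the following cases:*

*(i) its values lie in a compact family of star-shaped sets;*

*(ii) for every $y$, the function $x\mapsto|y|_{a(x)}\in[0,+\infty]$ is upper semicontinuous.*

**Proof.** Let $x_j\in A$, $y_j\in a(x_j)$, $y_j\to y$ and $\lambda\in[0,1)$. It suffices to find $j$ with $|\lambda y|_{a(x_j)}<1$.

In case (i), equicontinuity gives $|y|_{a(x_j)}\le|y_j|_{a(x_j)}+o(1)\le1+o(1)$.

In case (ii), we may assume that $x_j\to x$. Then $y\in a(x)$, so $|\lambda y|_{a(x)}<1$, and the inequality persists at $x_j$ for large $j$. ∎

## 3. Poisson stable points and turn-pike sets

Throughout this section $a$ is admissible.

**Lemma 1.** *Assume (LS) or (RC). Then $P(x)$ is semi-invariant, and it is star-shaped for $x\ne0$.*

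**Proof.** Put $O=O(x)$ and $P=P(x)$, so that $O=a(\{x\}\cup O)$. Under (LS),
$$a(P)\subset\operatorname{cl}a(O)\subset P.$$
Under (RC),
$$\lambda P\subset O\qquad\forall\lambda\in[0,1).\tag{2}$$
Hence $\lambda a(P)\subset a(\lambda P)\subset O$, and letting $\lambda\to1$ again gives $a(P)\subset P$.

Since the graph is closed, the set $a(\{x\}\cup P)$ is compact. It contains $O$ and is contained in $P$. Therefore
$$P=\bigcup_{z\in\{x\}\cup P}a(z).$$
Let $x\neq0$, $y\in P$ and $\lambda\in[0,1)$. Then $y$ belongs to a star-shaped member $a(z)$ of this union (take $z=x$ if $y=0$). Thus $\lambda y\in\operatorname{int}a(z)\subset\operatorname{int}P$, which is (1). ∎

The next lemma is Proposition 7 of [1]. We repeat its proof to show that no compact family is needed.

**Lemma 2.** *If $\xi\subset X$ is star-shaped and semi-invariant, then $h_\xi(x)=\max\{1,|x|_\xi\}$ is in equilibrium.*

**Proof.** Let $\mu=h_\xi(x)$ and $y\in a(x)$. Then $x/\mu\in\xi$, so $y/\mu\in a(x/\mu)\subset\xi$. Hence $h_\xi(y)\le\mu$. ∎

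**Theorem 1.** *Let $a$ be admissible and satisfy (LS) or (RC). Then:*

*(a) $H=W=W_h$ for a single functional $h$ in equilibrium;*

*(b) $H$ is the least uniform turn-pike set;*

*(c) $\operatorname{int}H\subset M\subset H$.*

*If (RC) holds, then $W=M=H$.*

**Proof.** 1. Any $h$ in equilibrium is bounded on $P(x)$ by $\max_{a(x)}h$. Hence $H\subset W$. Conversely, let $x\notin H$. Then $x\ne0$, because $0\in a(0)$. By Lemmas 1 and 2, $h_{P(x)}$ is in equilibrium. It equals $1$ on $a(x)$ and exceeds $1$ at $x$, so $x\notin W$.

2. We use the usual separability argument (cf. [6–8]). Each $\Delta_h$ is lower semicontinuous, since the graph is closed. Countably many of the relatively open sets $\{\Delta_{h_j}>0\}$ therefore cover $X\setminus W$. Normalize so that $0\le h_j\le1$, and put $h=\sum_{j\ge1}2^{-j}h_j$. Then $\Delta_h\ge\sum2^{-j}\Delta_{h_j}$, so $W_h=W$. This proves (a), and shows that $H$ is closed.

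On the compact set $\{x\in X\mid\operatorname{dist}(x,H)\ge\rho\}$ we have $\Delta_h\ge\gamma$ for some $\gamma>0$. A trajectory visits this set at most $1/\gamma$ times. Thus $H$ is a uniform turn-pike set, and $M\subset H$.

3. Assume (RC), and let $x\in H$. We follow the construction in [1]. Take $1=\nu_1>\nu_2>\cdots$ with $\nu_j\to\nu\in(0,1)$. By (2), $(\nu_{j+1}/\nu_j)x\in O(x)$. Quasihomogeneity then gives $\nu_{j+1}x\in O(\nu_jx)$. Some trajectory therefore passes through all the points $\nu_jx$, and $\nu x\in M$. Letting $\nu\to1$, we obtain $x\in M$. Hence $M=H$, and (b) follows in this case.

4. Assume (LS). Let $x\in H$, and let $V$ be a relatively open neighborhood of $x$. Define
$$V_1=V,\qquad V_{j+1}=\{y\in V\mid O(y)\cap V_j\ne\emptyset\}.$$
These sets are relatively open by (LS). Since $x\in\operatorname{cl}O(x)$, induction shows that they all contain $x$. For every $j$, therefore, some trajectory visits $V$ at least $j$ times. As $V$ is arbitrary, $x$ belongs to every uniform turn-pike set. This proves (b).

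5. Let $V\subset H$ be an open ball. Then $O(y)$ meets $V$ for every $y\in V$, so some trajectory visits $V$ infinitely often. Hence $M$ meets $\operatorname{cl}V$. Taking arbitrarily small balls gives $\operatorname{int}H\subset M$. ∎

**Remark.** By Proposition 1(i), Theorem 4 of [1] remains true when Hausdorff continuity is weakened to closedness of the graph. Theorem 1 also applies to continuous mappings which are homogeneous of degree $\gamma\in(0,1]$ and have star-shaped values away from the origin. For these $a(0)=\{0\}$, so they are not covered by [1].

## 4. Mappings generated by kernels

Let $X=B$. Let $k:S\times S\to[0,1]$ be upper semicontinuous, and continuous in its second argument. For $r\in[0,1]$ and $u\in S$ put
$$a(ru)=\{sv\mid v\in S,\ 0\le s\le\max\{\tfrac12,\,r\,k(u,v)\}\}.\tag{3}$$
This mapping is admissible. It satisfies (LS) if, for each $u$, the kernel is jointly continuous at $(u,v)$ for a dense set of $v$. Indeed, the points strictly inside $a(ru)$ with such directions are dense in $a(ru)$, and each of them stays in $a(x')$ for $x'$ near $ru$.

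A trajectory which enters $\frac12B$ never leaves it. A step from direction $u$ to a point outside $\frac12B$ with direction $v$ requires $k(u,v)>0$.

In the following examples $n=2$. Directions are angles, $d$ is the arc distance, $e(u)=(\cos u,\sin u)$, and $\chi(s)=\min\{1,\max\{0,s-1\}\}$.

**Example 1** (continuity alone does not give $M=H$). Let $C\subset[1,2]$ be closed and nowhere dense, with positive length. Put
$$F=\{0\}\cup C,\qquad K=F\cup\{2^{-j}\mid j\ge1\}.$$
Let $k=k_1k_2$, where
$$k_1(u,v)=\chi\Big(\frac{d(v,K)}{2d(u,K)}\Big)\quad(u\notin K),\qquad k_2(u,v)=\chi\Big(\frac{8d(v,F)}{d(u,0)}\Big)\quad(u\ne0),$$
and each factor equals $1$ for the remaining $u$. The kernel is upper semicontinuous, continuous in $v$, and jointly continuous wherever $v\notin K$. Thus $a$ is Hausdorff continuous.

Let $u\in C$ and $r>\frac12$. We have $k(u,\frac12)=1$ and $k(2^{-j},2^{-j-1})=1$. Also, $k(2^{-j},v)=1$ whenever $d(v,F)\ge2^{-j-2}$. Hence $O(re(u))$ contains $re(v)$ for every $v\notin F$, and $re(u)\in H$.

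Now consider a trajectory which stays outside $\frac12B$, with directions $u_t$. If $u_t\notin K$, then $d(u_{t+1},K)>2d(u_t,K)$, and this cannot continue indefinitely. So all $u_t$ lie in $K$. If $u_t\ne0$, then $u_{t+1}\notin F$, and by induction all later directions lie outside $F$. Thus $u_t$ eventually stays in the closed set $K\setminus C$. Consequently
$$H\setminus M\supset\{re(u)\mid u\in C,\ \tfrac12<r\le1\},$$
a set of positive area. By Theorem 1(c), $H\setminus M$ is nevertheless nowhere dense.

**Example 2** (admissibility alone does not give $W=H$). Put $k(0,v)=1$ and
$$k(u,v)=\chi\Big(\frac{4d(v,0)}{d(u,0)}\Big)\,\chi\big(4d(v,1)\big)\qquad(u\ne0).$$
Every point of $O(e(1))$ outside $\frac12B$ has a nonzero direction at distance more than $\frac14$ from $1$. Hence $e(1)\notin H$.

On the other hand, $e(1),e(\frac12),e(\frac14),\dots$ is a trajectory converging to $e(0)$, and $e(1)\in a(e(0))$. Every $h$ in equilibrium thus satisfies $h(e(1))\le h(e(0))\le\max_{a(e(1))}h$. Hence $e(1)\in W$.

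**Example 3** ((RC) is strictly weaker than compactness). Put $k(0,v)=1$ and $k(u,v)=\chi(4d(u,v)/d(u,0))$ for $u\ne0$. This kernel is also continuous in $u$ for fixed $v$, so (RC) holds by Proposition 1(ii). For $u\neq0$, the gauge of $a(e(u))$ equals $2$ at $e(u)$ and $1$ at $e(0)$. The gauges are therefore not equicontinuous.

## 5. The number of steps away from Poisson stability

From now on $n\ge2$ and, after rescaling, $X\subset B$. Define the *deficit* of a point by
$$\delta(x)=\min\{\varepsilon\in[0,1]\mid(1-\varepsilon)x\in P(x)\}.$$
This is the fraction of $x$ which must be given up in order to return to it. It vanishes exactly on $H$. Put
$$N_a(\varepsilon)=\sup\#\{t\ge0\mid\delta(x_t)\ge\varepsilon\},$$
where the supremum is over all trajectories.

**Proposition 2.** *Under the hypotheses of Theorem 1, for each $\rho>0$ there is an $\varepsilon>0$ such that $\delta(x)\ge\varepsilon$ whenever $\operatorname{dist}(x,H)\ge\rho$. Hence a trajectory has at most $N_a(\varepsilon)$ such terms.*

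**Proof.** Let $x\notin H$ and $\xi=P(x)$, and choose $1<\mu<\mu'<|x|_\xi$. The graph is closed and $a(x)\subset\operatorname{int}\mu\xi$. So for $x'$ near $x$ we have $a(x')\subset\mu\xi$ and $|x'|_\xi>\mu'$. Lemma 2 gives $P(x')\subset\mu\xi$, and hence $\delta(x')\ge1-\mu/\mu'$. The assertion follows by compactness. ∎

**Remark.** The regularity of the values cannot by itself bound the time spent at a given distance from $H$. For $a(x)=\max\{\frac12,(1-\eta)\|x\|\}B$ we have $H=\frac12B$, and the approach is arbitrarily slow for small $\eta>0$. This is why we use the deficit.

A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(1)=1$, and $\omega(s)/s^2$ is nonincreasing. For $L\ge1$, let $\Sigma(\omega,L)$ consist of the star-shaped sets $U$ with $L^{-1}B\subset U\subset B$ and the following property: for each $u\in S$ there is a vector $p$, $\|p\|\le L$, such that
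$$|v|_U\le|u|_U+(p,v-u)+L\,\omega(\|v-u\|)\qquad\forall v\in S.\tag{4}$$
The gauges of these sets are bounded and equicontinuous on $S$. An admissible mapping with values in $\Sigma(\omega,L)$ therefore satisfies (RC).

Conversely, every compact family of star-shaped subsets of $B$ lies in some $\Sigma(\omega,L)$. Take $p=0$, and let $\omega$ be a normalized, strictly increasing concave majorant of the common modulus of continuity. Two cases are of particular interest.

- Convex sets between $L^{-1}B$ and $B$ satisfy (4) with $\omega(s)=s$.
- Gauges which are uniformly of class $C^\beta$ near $S$, $0<\beta\le2$, satisfy (4) with $\omega(s)=s^\beta$ and a suitable $L$. Here $C^\beta$ means $C^{0,\beta}$ for $\beta\le1$ and $C^{1,\beta-1}$ for $\beta>1$.

Put
$$\Phi(\varepsilon)=\varepsilon^{-1}\,[\omega^{-1}(\varepsilon)]^{1-n},\qquad0<\varepsilon\le1.$$

For concave $\omega$ and $p=0$, the next lemma is an ordinary packing estimate. For smoother gauges the points themselves need not be well separated, so we pack auxiliary points which also record the slopes $p$. This device is related to Dudley's use of an outer sphere in approximating convex bodies [10] and to Lasry–Lions regularization [11].

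**Lemma 3.** *Let $0<\varepsilon<1$, $U_1,\dots,U_N\in\Sigma(\omega,L)$ and $u_1,\dots,u_N\in S$. Suppose that*
$$|u_i|_{U_j}\ge|u_i|_{U_i}+\varepsilon\qquad\text{whenever }i<j.\tag{5}$$
*Then $N\le C_n\Phi(\varepsilon/2L)$, where $C_n$ depends only on $n$.*

**Proof.** Put $\ell=\omega^{-1}(\varepsilon/2L)\le1$ and $\Lambda=\varepsilon/(2\ell^2)$. Then $\Lambda=L\omega(\ell)/\ell^2\ge L$. Considering $s\le\ell$ and $s\ge\ell$ separately, we see that
$$L\omega(s)\le\varepsilon/2+\Lambda s^2\qquad\forall s\ge0.$$
Let $\gamma_j=|u_j|_{U_j}\in[0,L]$. Let $p_j$ be the vector in (4) for $U_j$ at $u_j$, and put $q_j=2\Lambda u_j-p_j$. Since $\|v-u_j\|^2=2(u_j,u_j-v)$ on $S$, inequality (4) gives
$$|v|_{U_j}\le\gamma_j+\varepsilon/2+(q_j,u_j-v).$$
Taking $v=u_i$ and using (5), we get
$$\gamma_j-\gamma_i\ge\varepsilon/2-(q_j,u_j-u_i)\qquad(i<j).\tag{6}$$

Since $\|q_j\|\le3\Lambda$, there is a $\tau_j\ge\Lambda$ with $\|q_j+\tau_ju_j\|=4\Lambda$. Define
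$$w_j=\frac{q_j+\tau_ju_j}{4\Lambda}\in S,\qquad D_j=\{w\in S\mid\|w-w_j\|\le\ell/4\},$$
$$f_j(w)=\gamma_j-2\Lambda\|w-u_j\|^2\qquad(w\in S).$$
We shall bound the number of caps $D_j$ containing a given point.

Let $w\in D_j$ and $i<j$. Put $z=4\Lambda w-q_j=\tau_ju_j+4\Lambda(w-w_j)$. By (6),
$$f_j(w)-f_i(w)=\gamma_j-\gamma_i+4\Lambda(w,u_j-u_i)\ge\frac\varepsilon2+(z,u_j-u_i)\ge\frac\varepsilon2-\big(\|z\|-(z,u_j)\big).$$
The inequality $2\tau_j\|z\|\le\|z\|^2+\tau_j^2$ yields
$$\|z\|-(z,u_j)\le\frac{\|z-\tau_ju_j\|^2}{2\tau_j}\le8\Lambda\|w-w_j\|^2\le\frac\varepsilon4.$$
Hence
$$f_j(w)\ge f_i(w)+\varepsilon/4\qquad(w\in D_j,\ i<j).\tag{7}$$

Next, taking norms in $4\Lambda w_j=(2\Lambda+\tau_j)u_j-p_j$ gives $|\tau_j-2\Lambda|\le L$. It follows that $\|w_j-u_j\|\le L/(2\Lambda)$. For $w\in D_j$, therefore,
$$2\Lambda\|w-u_j\|^2\le4\Lambda\Big(\frac{\ell^2}{16}+\frac{L^2}{4\Lambda^2}\Big)\le\frac\varepsilon8+L\le2L,$$
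and so $-2L\le f_j(w)\le L$.

Together with (7), this shows that each point of $S$ lies in at most $1+12L/\varepsilon\le13L/\varepsilon$ caps. The normalized area of each cap is at least $\kappa_n\ell^{n-1}$, with $\kappa_n>0$ depending only on $n$. Integrating over $S$ gives $N\kappa_n\ell^{n-1}\le13L/\varepsilon$, as required. ∎

**Theorem 2.** *Let $a$ be admissible, with values in $\Sigma(\omega,L)$. Then*
$$N_a(\varepsilon)\le(C_n+1)\,\Phi(\varepsilon/2L)\qquad(0<\varepsilon<1).$$
*In particular, for $\omega(s)=s^\beta$ with $0<\beta\le2$,*
$$N_a(\varepsilon)\le(C_n+1)\,(2L/\varepsilon)^{1+(n-1)/\beta}.$$

**Proof.** Suppose that $\delta(x_t)\ge\varepsilon$ at the times $1\le t_1<\dots<t_N$. Write $x_{t_i}=r_iu_i$, with $0<r_i\le1$ and $u_i\in S$, and put $U_i=a(x_{t_i-1})$. Since $x_{t_i}\in U_i$, we have $|u_i|_{U_i}\le1/r_i$. For $j>i$ we have $U_j\subset P(x_{t_i})$, and hence
$$|u_i|_{U_j}\ge|u_i|_{P(x_{t_i})}\ge\frac1{(1-\varepsilon)r_i}\ge\frac1{r_i}+\varepsilon\ge|u_i|_{U_i}+\varepsilon.$$
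Lemma 3 now bounds $N$. The time $t=0$ contributes at most $1\le\Phi(\varepsilon/2L)$. ∎

## 6. Sharpness of the estimate

The extremal systems move without loss through a net of directions, and lose a fraction $\varepsilon$ whenever they complete a circuit.

**Lemma 4.** *Let $0<\varepsilon\le\frac18$ and $\ell>0$, and let $u_1,\dots,u_m\in S$ have mutual distances at least $2\ell$. Let $a$ be an admissible mapping on $B$ satisfying (RC). Suppose that:*

*(i) $\|y\|\le\max\{\frac12,\|x\|\}$ whenever $y\in a(x)$;*

*(ii) for $r\ge\frac12$, we have $ru_{i+1}\in a(ru_i)$ when $i<m$, and $(1-\varepsilon)ru_1\in a(ru_m)$;*

*(iii) if $u,v\in S$, $r\ge\frac12$, $\|u-u_i\|<\ell$, $sv\in a(ru)$ and $s>\max\{\frac12,(1-\varepsilon)r\}$, then $i<m$ and $\|v-u_{i+1}\|<\ell$.*

*Then $N_a(\varepsilon)\ge m/(4\varepsilon)$.*

**Proof.** Let $x=ru_i$ with $r\ge\frac34$, and suppose that $\delta(x)<\varepsilon$. By (2), a finite trajectory of at least one step leads from $x$ to $\lambda x$ for some $\lambda\in(1-\varepsilon,1)$. Since $(1-\varepsilon)r>\frac12$, condition (i) shows that all its norms lie in $((1-\varepsilon)r,r]$. By (iii), its directions pass successively through the disjoint open $\ell$-neighborhoods of $u_i,u_{i+1},\dots$, with strictly increasing index. They cannot return to $u_i$. This contradiction shows that $\delta(x)\ge\varepsilon$.

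By (ii), a single trajectory visits all the points $(1-\varepsilon)^ju_i$ with $1\le i\le m$ and $0\le j\le1/(4\varepsilon)$. Their norms are at least $1-j\varepsilon\ge\frac34$, and there are at least $m/(4\varepsilon)$ of them. ∎

**Theorem 3.** *Let $X=B$ and $0<\varepsilon\le\frac18$. There is a constant $c_n>0$, depending only on $n$, for which the following hold.*

*(a) Let $\omega$ be a concave modulus, or $\omega(s)=s^\beta$ with $1<\beta\le2$. Then some continuous admissible mapping with values in $\Sigma(\omega,8)$ satisfies $N_a(\varepsilon)\ge c_n\Phi(2\varepsilon)$.*

*(b) For the same moduli, let $\theta$ be any positive function with $\theta(s)\to0$ as $s\to0$. Then a single such mapping satisfies $N_a(\varepsilon_j)\ge\theta(\varepsilon_j)\Phi(2\varepsilon_j)$ along a sequence $\varepsilon_j\to0$.*

*(c) Some continuous admissible mapping whose values are euclidean balls containing $\frac14B$ satisfies $N_a(\varepsilon)\ge c_n\varepsilon^{-(n+1)/2}$.*

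*(d) Some continuous admissible mapping whose values are convex sets containing $\frac14B$ satisfies $N_a(\varepsilon)\ge c_n\varepsilon^{-n}$.*

**Proof.** In (a), (c) and (d), let $u_1,\dots,u_m$ be a maximal $2\ell$-separated subset of $S$, with $\ell$ specified below. Then $m$ is at least a dimensional constant times $\ell^{1-n}$, so it suffices to check the hypotheses of Lemma 4.

(a) Take $\ell=\omega^{-1}(2\varepsilon)$. Let $E$ consist of the triples $(u_i,u_{i+1},0)$ for $i<m$, together with $(u_m,u_1,\varepsilon/(1-\varepsilon))$. Put
$$c(u,v)=\min_{(u',v',\sigma)\in E}\big[\sigma+\omega(\|u-u'\|)+\omega(\|v-v'\|)\big],$$
and define $a$ by (3) with the continuous kernel $k=1/(1+c)$.

The gauge of $a(ru)$ on $S$ equals $2$ for $r\le\frac12$, and equals $\min\{2,(1+c(u,v))/r\}$ otherwise. In the latter case it is a minimum of the constant $2$ and of functions of the form $\text{const}+r^{-1}\omega(\|v-v'\|)$, with $r^{-1}<2$. Each of these satisfies (4) with $L=8$:

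- For concave $\omega$, use subadditivity and $p=0$.
- For $\omega(s)=s^\beta$, the gradient of $\|z\|^\beta$ has norm at most $4$ on $2B$, and is $(\beta-1)$-Hölder with constant at most $4$.

Inequality (4) passes to a minimum by using a function which attains it at the base point. Hence all values lie in $\Sigma(\omega,8)$.

Conditions (i) and (ii) are immediate. In the situation of (iii) we have $c(u,v)<\varepsilon/(1-\varepsilon)\le2\varepsilon$. A minimizing triple therefore satisfies
$$\sigma<\varepsilon/(1-\varepsilon),\qquad\|u-u'\|<\ell,\qquad\|v-v'\|<\ell.$$
Since $\|u'-u_i\|<2\ell$, we get $u'=u_i$. The bound on $\sigma$ excludes $i=m$, so $v'=u_{i+1}$. This proves (iii).

(b) Choose closed spherical caps $G_1,G_2,\dots$ of positive radius, each at a positive distance $d_j$ from the union of the others. For small $\ell$, the cap $G_j$ contains a $2\ell$-separated set of at least $b_j\ell^{1-n}$ points, where $b_j>0$ does not depend on $\ell$. Choose $\varepsilon_j\to0$ so small that this applies to $\ell_j=\omega^{-1}(2\varepsilon_j)$, and that $2\ell_j\le d_j$ and $\theta(\varepsilon_j)\le b_j/2$.

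Form the triples of (a) in each cap, using $\varepsilon_j$, and let $E$ be the closure of their union. Every triple not belonging to the $j$-th net starts at distance at least $2\ell_j$ from that net. The verification in (a) therefore applies to each net, and Lemma 4 gives
$$N_a(\varepsilon_j)\ge\tfrac12b_j\Phi(2\varepsilon_j)\ge\theta(\varepsilon_j)\Phi(2\varepsilon_j).$$

(c) Take $\ell=\sqrt{8\varepsilon}$ and $\varphi_i(u)=\max\{0,1-\|u-u_i\|/\ell\}$. Put
$$b(u)=\tfrac14\sum_{i<m}\varphi_i(u)u_{i+1}+(\tfrac14-\varepsilon)\varphi_m(u)u_1,\qquad a(ru)=r\,b(u)+\tfrac34\max\{\tfrac12,r\}B.$$
Since $\|b\|\le\frac14$, this is a continuous admissible mapping whose values lie between $\frac14B$ and $B$. Its gauges are uniformly Lipschitz, so (RC) holds. Conditions (i) and (ii) are immediate.

In the situation of (iii), we have $s\le r[(b(u),v)+\frac34]$, so $(b(u),v)>\frac14-\varepsilon$. This excludes $i=m$ and gives $(u_{i+1},v)>1-4\varepsilon$. Thus $\|v-u_{i+1}\|^2<8\varepsilon=\ell^2$.

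(d) Take $\ell=10\varepsilon$, with $\varphi_i$ defined as in (c). Put
$$z(u)=\sum_{i<m}\varphi_i(u)u_{i+1}+(1-\varepsilon)\varphi_m(u)u_1,\qquad a(ru)=\operatorname{conv}\big(\{rz(u)\}\cup\tfrac34\max\{\tfrac12,r\}B\big).$$
As in (c), only (iii) needs checking. Write $(s/r)v=(1-\alpha)z(u)+\alpha y$, where $\alpha\in[0,1]$ and $\|y\|\le\frac34$. From $1-\varepsilon<s/r\le1$ we obtain $\|z(u)\|>1-\varepsilon$ and $\alpha<4\varepsilon$. Hence $i<m$ and
$$\|v-u_{i+1}\|\le(1-s/r)+2\alpha+(1-\varphi_i(u))<10\varepsilon.$$
This completes the proof. ∎

**Remark.** For $0<\beta\le2$ and fixed $L\ge8$, Theorems 2 and 3(a) show that the supremum of $N_a(\varepsilon)$, over admissible mappings on $B$ with values in $\Sigma(s^\beta,L)$, has exact order $\varepsilon^{-1-(n-1)/\beta}$ as $\varepsilon\to0$. By Theorem 3(b), the exponent cannot be lowered even if the constant is allowed to depend on the mapping.

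For convex values containing $\frac14B$ the exact exponent is $n$. The balls in Theorem 3(c) have gauges which are uniformly smooth of every order near $S$. Thus smoothness of the values lowers the exponent to $(n+1)/2$, and no further.
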